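\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\widehat{\rho}_\lambda}

\begin{document}

\title{\bf A short proof of the reduced-rank prediction bound
for multiple binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the prediction of several binary responses from common
covariates by a pseudo-posterior built on the hinge loss and a low-rank prior.
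The main theorem of Mai (2023) bounds its misclassification risk by $2.5$ times
the best linear risk plus a fast remainder that adapts to the rank. We give a
short, self-contained proof with the same estimator, tuning parameters, leading
constant and confidence level. It bounds the normalizing constant of the
pseudo-posterior from above, using the Laplace transform of a Bernoulli
variable, and from below, using one determinant identity. The margin assumption
of the original theorem turns out to be unnecessary. The argument also avoids an
incorrect concentration lemma in the original proof.
\end{abstract}

\paragraph*{Keywords:} binary responses, reduced rank, hinge loss, Gibbs
posterior, oracle inequality.

\section{Introduction}

Reduced-rank regression \cite{izenman} links many responses to the same
covariates through a coefficient matrix of small rank. For binary responses,
Luo et al.\ \cite{luo} and Park et al.\ \cite{park} studied how well this matrix
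can be estimated in logistic models. Mai \cite{mai} turned to the
misclassification error. Theorem 1 of that paper shows that a hinge-loss
pseudo-posterior has risk at most $2.5$ times that of the best linear predictor,
plus a term of order $r^*(p+q)/(nq)$ up to a logarithm. Here there are $n$ units,
$p$ covariates and $q$ responses, and $r^*$ is the rank of the best predictor.

The proof in \cite{mai} follows the scheme that Cottet and Alquier \cite{cottet}
used for 1-bit matrix completion. A margin assumption \cite{mammen} controls the
variance of the excess loss. Bernstein's inequality and the Donsker--Varadhan
formula then give a relative PAC-Bayesian bound, which is evaluated by means of
two lemmas on the prior quoted from Dalalyan \cite{dalalyan}. We know of no other
proof of the theorem. The later paper \cite{mai2} obtains a different kind of
result, namely excess risk bounds in expectation for bounded surrogate losses
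under a Bernstein condition.

In this work we bound the risk itself rather than the excess risk. The losses
are then Bernoulli variables, whose Laplace transform is explicit. This removes
the margin assumption, Bernstein's inequality and the relative bound. Jensen's
inequality replaces the variational formula. Both properties of the prior are
proved here, from the way a determinant depends on one column. No result from
the papers cited is used as an ingredient.

The ideas have well-known precedents. The use of the Bernoulli Laplace transform
is due to Catoni: the first step of our proof is a linearized special case of
\cite[Theorem 1.2.6]{catoni}. That a leading constant larger than one permits
fast rates without a margin condition is a known principle, see Lecu\'e and
Mendelson \cite{lecue}. Comparing a heavy-tailed prior with its translate is a
device from \cite{dt,dalalyan}, and the two estimates in Lemma~\ref{lem:prior}
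are versions of Lemmas 1 and 2 of \cite{dalalyan}. The marginals of the matrix
Student law are classical \cite{dickey}. Our contribution is the short derivation
of both estimates from one identity, together with the observation that the
direct route reaches the constant $2.5$ at the tuning parameters of \cite{mai}.

Section~\ref{sec:main} sets up the problem and states the results.
Section~\ref{sec:disc} compares the argument with the original one. The proofs
are in Appendix~\ref{sec:proofs}.

\section{Problem and method}
\label{sec:main}

\subsection{Problem statement}

Let $X\in\mathbb{R}^{n\times p}$ be a fixed nonzero matrix with rows
$x_1,\dots,x_n$. Let $Y\in\{-1,1\}^{n\times q}$ have independent entries, not
necessarily identically distributed. Throughout,
\[
N=nq,\qquad d=p+q+2 .
\]
A matrix $M\in\mathbb{R}^{p\times q}$ predicts $Y_{ij}$ by the sign of
$(XM)_{ij}$. Its empirical risk, risk and empirical hinge risk are
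\[
r(M)=\frac1N\sum_{i,j}\mathbf{1}_{\{Y_{ij}(XM)_{ij}\le 0\}},\qquad
R(M)=\E\,r(M),\qquad
r^h(M)=\frac1N\sum_{i,j}\bigl(1-Y_{ij}(XM)_{ij}\bigr)_+ .
\]
Note that $r\le r^h$. Both ``$\le0$'' and ``$<0$'' appear in the indicators in
\cite{mai}, and our proofs hold verbatim with either convention. Let $M^B$ be a
minimizer of $R$, and write $\overline R=R(M^B)$, $\overline r=r(M^B)$ and
$r^*=\operatorname{rank}(M^B)$.

This sampling model is implicit in \cite{mai}. The proof there requires that the
prior be nonrandom and that, for each $M$, the $N$ indicators be independent with
$\E\,r(M)=R(M)$. These are also the only features of the model that we use; see
Remark~\ref{rem:design}.

\subsection{Estimation procedure}

The prior is the spectral scaled Student distribution, at the scale chosen in
\cite{mai}:
\begin{equation}
\label{eq:prior}
\pi(M)\propto\det\bigl(\tau^2\mathbf{I}_p+MM^\top\bigr)^{-d/2},
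\qquad
\tau^2=\frac{p+q}{2q^2pn\|X\|_F^2}.
\end{equation}
We write $\pi$ for both the law and its density. For $\lambda>0$, the
pseudo-posterior is
\[
\post(\mathrm{d}M)=Z^{-1}e^{-\lambda r^h(M)}\pi(\mathrm{d}M),
\qquad
Z=\int e^{-\lambda r^h}\,\mathrm{d}\pi .
\]
The complexity of a matrix $A\in\mathbb{R}^{p\times q}$ of rank $k\ge1$ is
measured by
\begin{equation}
\label{eq:D}
D(A)=kd\log\Bigl(1+\frac{\|A\|_F}{\tau\sqrt{2k}}\Bigr)
=kd\log\Bigl(1+\frac{q\|X\|_F\|A\|_F\sqrt{np}}{\sqrt{(p+q)k}}\Bigr),
\end{equation}
and we set $D(0)=0$.

\subsection{Theoretical results}

We keep the standing assumption of \cite{mai}.

\begin{assume}
\label{as:hinge}
$r^h(M^B)\le 2\,r(M^B)$.
\end{assume}

\begin{theorem}
\label{th:main}
Suppose that Assumption~\ref{as:hinge} holds. Let $0<\lambda\le 2nq/5$ and
$\epsilon\in(0,1)$. With probability at least $1-2\epsilon$,
\begin{equation}
\label{eq:main}
\int R\,\mathrm{d}\post\le 2.5\,\overline R
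+\frac{5D(M^B)+26\log(1/\epsilon)}{\lambda}.
\end{equation}
In particular, if $C\ge1$ and $\lambda=2nq/(3C+2)$, then with probability at
least $1-2\epsilon$,
\[
\int R\,\mathrm{d}\post\le 2.5\,\overline R+13(3C+2)\,
\frac{r^*(q+p+2)\log\Bigl(1+\frac{q\|X\|_F\|M^B\|_F\sqrt{np}}
{\sqrt{(p+q)r^*}}\Bigr)+\log(1/\epsilon)}{nq}.
\]
\end{theorem}

The second inequality is Theorem 1 of \cite{mai}, whose constant may therefore
be taken to be $\Xi_{C,\varsigma}=13(3C+2)$ for every $\varsigma\in(0,1)$. In
that paper $C\ge1$ is the constant of the margin assumption. Here it is any
number at least one.

\begin{remark}
Assumption~\ref{as:hinge} is a condition on the sample, and it need not hold
almost surely. The proof gives an event of probability at least $1-2\epsilon$ on
which the assumption implies \eqref{eq:main}.
\end{remark}

Taking $\overline R=0$ and $C=1$ gives the noiseless case, Corollary 2 of
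\cite{mai}.

\begin{corollary}
Suppose that Assumption~\ref{as:hinge} holds and that
$Y=\operatorname{sign}(XM^B)$ almost surely. For $\lambda=2nq/5$ and
$\epsilon\in(0,1)$, with probability at least $1-2\epsilon$,
\[
\int R\,\mathrm{d}\post\le 65\,\frac{D(M^B)+\log(1/\epsilon)}{nq}.
\]
\end{corollary}

Theorem~\ref{th:main} comes from the next bound, which does not need
Assumption~\ref{as:hinge}. It holds for all comparison matrices at once, so it
also applies to low-rank approximations of $M^B$.

\begin{proposition}
\label{pr:emp}
Let $0<\lambda\le 2nq/5$ and $\epsilon\in(0,1)$. With probability at least
$1-\epsilon$, for all $A\in\mathbb{R}^{p\times q}$,
\begin{equation}
\label{eq:emp}
0.82\int R\,\mathrm{d}\post\le r^h(A)+\frac{4D(A)+\log(1/\epsilon)}{\lambda}.
\end{equation}
\end{proposition}

Corollary 1 of \cite{cottet} is a bound of similar shape for matrix completion.
In place of the factor $0.82$ it has an additive term proportional to $\lambda$
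divided by the sample size, which leads to a slow rate.

\begin{remark}
\label{rem:design}
The theorem cannot be read as a statement about a new random row of covariates
when only the rows are independent. Take $p=q=2n$, draw the $x_i$ independently
and uniformly from the standard basis of $\mathbb{R}^p$, and let all entries of
$Y$ and $M^B$ equal $1$. Then $r^*=1$, $\overline R=r^h(M^B)=0$, and the margin
assumption holds with $C=1$. For fixed $\epsilon$ the bound would be
$O(\log n/n)$. However, at least half of the rows of $M$ do not enter $r^h(M)$,
and $\post$ is invariant under a change of sign of any such row. The integrated
risk at a new covariate is thus at least $1/4$.
\end{remark}

\section{Discussion and conclusion}
\label{sec:disc}

We have shown that the main theorem of \cite{mai} follows from two bounds on the
normalizing constant $Z$, with no condition on the margin. The leading constant
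arises as $2.5=2\times1.025/0.82$. The factor $2$ comes from
Assumption~\ref{as:hinge}, the factor $1/0.82$ from Proposition~\ref{pr:emp}, and
the factor $1.025$ pays for the fluctuations of $\overline r$.

The room for this last factor matters. The original argument obtains $2.5$ as
$1+1.5$, with nothing to spare. It relies on Lemma 4 of \cite{mai} (numbered as
in the arXiv version), which asserts that
$\overline r\le\overline R+\log(1/\epsilon)/(N\varsigma)$ with probability at
least $1-\epsilon$. That lemma is false. If noiseless labels are flipped
independently with probability $0.1$, then $N\overline r$ is binomial, and by the
central limit theorem the probability of the stated event tends to $1/2$. Our
proof shows that the theorem nevertheless holds with its stated constant. It
also justifies the absorption of an additive term of order $(p+q)/(nq)$ into the
logarithmic term, which is left implicit in \cite{mai}.

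We have not treated the two further results of \cite{mai}, on a slow rate and on
randomly sampled entries, which use other tuning parameters. The margin
assumption remains relevant if one wants a fast rate with leading constant one,
as in \cite{mai2}.

\appendix
\section{Proofs}
\label{sec:proofs}

A Bernoulli variable $U$ satisfies
$\E e^{sU}=1+(e^s-1)\E U\le\exp\{(e^s-1)\E U\}$ for every real $s$. Multiplying
over the $N$ independent indicators gives
\begin{equation}
\label{eq:mgf}
\E\,e^{sNr(M)}\le\exp\bigl\{(e^s-1)NR(M)\bigr\},
\qquad s\in\mathbb{R},\ M\in\mathbb{R}^{p\times q}.
\end{equation}
This is all we need to know about the data. The following lemma is all we need
to know about the prior.

\begin{lemma}
\label{lem:prior}
The prior \eqref{eq:prior} is proper, and
\begin{itemize}
\item[\rm(a)] $\int|(XM)_{ij}|\,\pi(\mathrm{d}M)\le\tau\|x_i\|$ for all $i,j$;
\item[\rm(b)] $\pi(M+A)\ge e^{-2D(A)}\pi(M)$ for all
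$M,A\in\mathbb{R}^{p\times q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v(M)=\det(\tau^2\mathbf{I}_p+MM^\top)^{1/2}$, so that $\pi\propto v^{-d}$.
Let $w$ be any column of $M$, let $M'$ consist of the other columns, and set
$B=(\tau^2\mathbf{I}_p+M'M'^\top)^{1/2}\succeq\tau\mathbf{I}_p$. Then
$\det B=v(M')$ and $v(M)^2=\det(B^2+ww^\top)$, so
\begin{equation}
\label{eq:det}
v(M)=v(M')\sqrt{1+\|B^{-1}w\|^2}.
\end{equation}

(a) By \eqref{eq:det} and the substitution $w=Bz$,
\[
\int_{\mathbb{R}^p}v(M)^{-d}\,\mathrm{d}w
=v(M')^{-(d-1)}\int_{\mathbb{R}^p}(1+\|z\|^2)^{-d/2}\,\mathrm{d}z ,
\]
and the last integral is finite because $d>p$. Thus integrating out a column
turns the $p\times q$ prior into the $p\times(q-1)$ prior with the same $\tau$.
Repeating this, the $j$th column $w$ has density proportional to
$(\tau^2+\|w\|^2)^{-(p+3)/2}$. This is also the $1\times p$ prior for $w^\top$,
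so the same reduction shows that its first entry $w_1$ has density proportional
to $(\tau^2+w_1^2)^{-2}$. This function is integrable, so $\pi$ is proper.
Moreover $w_1$ has second moment $\tau^2$, since the substitution $u\mapsto1/u$
gives $\int u^2(1+u^2)^{-2}\mathrm{d}u=\int(1+u^2)^{-2}\mathrm{d}u$. The law of
$w$ is rotation invariant, so $(XM)_{ij}=x_iw$ is distributed as $\|x_i\|w_1$,
and (a) follows.

(b) Adding a vector $a$ to the column $w$ increases the square root in
\eqref{eq:det} by at most $\|B^{-1}a\|\le\|a\|/\tau$. As that root is at least
$1$, the value of $v$ is multiplied by at most $1+\|a\|/\tau$.

Let $A$ have rank $k\ge1$, the case $A=0$ being trivial. Choose an orthogonal
matrix $V$ whose last $q-k$ columns span $\ker A$. Right multiplication by $V$
preserves $v$ and $\|\cdot\|_F$, so we may assume that $A$ has only $k$ nonzero
columns $a_1,\dots,a_k$. Adding them to $M$ one at a time gives
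\[
\frac{v(M+A)}{v(M)}
\le\prod_{l=1}^k\Bigl(1+\frac{\|a_l\|}{\tau}\Bigr)
\le\Bigl(1+\frac{\|A\|_F}{\tau\sqrt k}\Bigr)^{k}
\le\Bigl(1+\frac{\|A\|_F}{\tau\sqrt{2k}}\Bigr)^{2k}.
\]
Here we used the arithmetic--geometric mean inequality with
$\sum_l\|a_l\|\le\sqrt k\|A\|_F$, and then $1+\sqrt2u\le(1+u)^2$ for $u\ge0$.
Raising to the power $-d$ proves (b).
\end{proof}

\subsection{Proof for Proposition \ref{pr:emp}}

\begin{proof}[\bf Proof of Proposition~\ref{pr:emp}]
\emph{Upper bound on $Z$.} Since $1-e^{-0.4}>0.328=0.82\times0.4$, concavity
gives $1-e^{-t}\ge0.82\,t$ on $[0,0.4]$. Hence \eqref{eq:mgf} with
$s=-\lambda/N$ yields $\E\,e^{0.82\lambda R(M)-\lambda r(M)}\le1$ for every $M$.
By Tonelli's theorem and Markov's inequality,
$\int e^{0.82\lambda R-\lambda r}\,\mathrm{d}\pi\le1/\epsilon$ with probability
at least $1-\epsilon$. On this event, which does not depend on $A$, Jensen's
inequality and $r\le r^h$ give
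\begin{equation}
\label{eq:upper}
Z\exp\Bigl(0.82\lambda\int R\,\mathrm{d}\post\Bigr)
\le Z\int e^{0.82\lambda R}\,\mathrm{d}\post
=\int e^{0.82\lambda R-\lambda r^h}\,\mathrm{d}\pi\le\frac1\epsilon .
\end{equation}

\emph{Lower bound on $Z$.} The hinge loss is $1$-Lipschitz. By
Lemma~\ref{lem:prior}(a) and the value of $\tau$,
\[
\int r^h(A+M)\,\pi(\mathrm{d}M)-r^h(A)
\le\frac\tau n\sum_{i=1}^n\|x_i\|
\le\frac{\tau\|X\|_F}{\sqrt n}
=\frac1N\sqrt{\frac{p+q}{2p}}\le\frac{d}{2N}.
\]
Translate the integral defining $Z$ by $A$, then apply Lemma~\ref{lem:prior}(b)
and Jensen's inequality. Since $\lambda\le2N/5$,
\begin{equation}
\label{eq:lower}
Z=\int e^{-\lambda r^h(A+M)}\pi(A+M)\,\mathrm{d}M
\ge\exp\bigl\{-2D(A)-\lambda r^h(A)-d/5\bigr\}.
\end{equation}

\emph{Conclusion.} If $r^h(A)\ge0.82$, then \eqref{eq:emp} holds because $R\le1$.
Otherwise some entry satisfies $Y_{ij}(XA)_{ij}>0.18$, so
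$\|X\|_F\|A\|_F>0.18$. The rank $k$ of $A$ then satisfies $1\le k\le\min(p,q)$,
hence $(p+q)k\le2pq$, and \eqref{eq:D} gives
\[
D(A)\ge d\log\bigl(1+0.18/\sqrt2\bigr)\ge d/10 .
\]
Thus \eqref{eq:lower} implies $Z\ge\exp\{-4D(A)-\lambda r^h(A)\}$. Inserting this
in \eqref{eq:upper} and taking logarithms proves \eqref{eq:emp}.
\end{proof}

\subsection{Proof for Theorem \ref{th:main}}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Apply \eqref{eq:mgf} to $M^B$ with $s=1/25$, for which $e^s-1\le1.025\,s$. By
Markov's inequality, with probability at least $1-\epsilon$,
\[
\overline r\le1.025\,\overline R+\frac{25\log(1/\epsilon)}{N}
\le1.025\,\overline R+\frac{10\log(1/\epsilon)}{\lambda}.
\]
With probability at least $1-2\epsilon$, both this and \eqref{eq:emp} hold. Take
$A=M^B$ in \eqref{eq:emp} and use $r^h(M^B)\le2\overline r$ to obtain
\[
0.82\int R\,\mathrm{d}\post\le2.05\,\overline R
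+\frac{4D(M^B)+21\log(1/\epsilon)}{\lambda}.
\]
Dividing by $0.82$ gives \eqref{eq:main}. Finally, for $C\ge1$ the value
$\lambda=2N/(3C+2)$ is at most $2N/5$, and $26/\lambda=13(3C+2)/N$. The second
inequality of the theorem now follows from \eqref{eq:D}.
\end{proof}

\end{document}
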